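# Lower Bounds for Parallel Blocking Flows in Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first sublinear-round algorithm for matroid intersection, due to Blikstad [ICALP'22], works in phases. Each phase finds a *blocking flow* in the exchange graph with $O(\sqrt n)$ rounds of rank-queries. The first phase amounts to finding a *maximal* common independent set. We ask how far these subroutines can be improved.

We show that a blocking flow through $\ell$ layers requires $\Omega(\ell\log n)$ rounds of $\mathrm{poly}(n)$ rank-queries, even with randomization, for every constant $\delta>0$ and every odd $\ell\le n^{1/3-\delta}$. For a suitable larger $\ell$, a single phase requires $\Omega((n/\log n)^{1/3})$ rounds.

For the first phase our bound is tight: the randomized complexity of finding a maximal common independent set is $\Theta(\log n)$ rounds of rank-queries. The matching algorithm makes $O(n)$ queries per round. We also find such a set deterministically in $n^{o(1)}$ rounds of rank-queries.

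**Keywords and phrases** Matroid Intersection, Blocking Flows, Adaptivity, Lower Bounds

## 1 Introduction

**Matroid intersection.** The input consists of matroids $\mathcal M_1=(V,\mathcal I_1)$ and $\mathcal M_2=(V,\mathcal I_2)$ with $|V|=n$. A member of $\mathcal I_1\cap\mathcal I_2$ is a *common independent set*, and the task is to find one of maximum size. A weaker task is to find a *maximal* one, to which no element can be added.

**Oracles and rounds.** A *rank-query* returns the rank $\mathrm{rk}_i(X)$ of a chosen set in a chosen matroid. An *independence-query* only reports whether $X\in\mathcal I_i$. A parallel algorithm submits its queries in batches, called *rounds*, and sees the answers at the end of each batch. Unless stated otherwise, a round has $\mathrm{poly}(n)$ queries. Our lower bounds allow rank-queries and unlimited computation, so they hold for both oracles.

**Blocking flows.** Many algorithms improve a common independent set $S$ in phases. A phase splits the exchange graph of $S$ into distance layers $D_1,\dots,D_\ell$. It then finds a maximal family of shortest augmenting paths that can be applied together. This family is a *blocking flow*, or *maximal augmenting set*. In the first phase $S=\emptyset$ and $\ell=1$, and a blocking flow is simply a maximal common independent set.

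**Previous work.** Blocking flows for matroids go back to Cunningham [10], and augmenting sets to Chakrabarty-Lee-Sidford-Singla-Wong [7]. Blikstad [3] implemented every phase deterministically in $O(\sqrt n)$ rounds of rank-queries or $O(n^{3/4})$ rounds of independence-queries. This gave exact algorithms with $O(n^{3/4})$ and $O(n^{7/8})$ rounds. Blikstad-Tu [4] improved the exact bounds to $O(n^{2/3})$ and $O(n^{5/6})$ by replacing blocking flows with an auction.

For maximal common independent sets, the bounds of [3, Theorem 17] are the same as for a general phase. Randomization is known to help. Karp-Upfal-Wigderson [13] find a maximal set of any independence system in $O(\sqrt n)$ rounds of independence-queries. For rank-queries, a bound of about $\log^3 n$ rounds can be extracted from [4], although it is not stated there. One combines the auction with Quanrud's sparsification [16] and repeats the resulting approximation on the contracted matroids. Related low-adaptivity approximations appear in [1, 8].

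As for lower bounds, a basis of one matroid requires $\tilde\Omega(n^{1/3})$ rounds of independence-queries, but only one round of rank-queries [13]. Chakrabarty-Chen-Khanna [6] proved that exact matroid intersection requires $\Omega((n/\log n)^{1/3})$ rounds of rank-queries. Their theorem concerns optimal solutions. We know of no earlier superconstant rank-query bound for maximal common independent sets or for blocking flows.

**Our results.** The cost of a phase must grow with both the number of layers and the number of elements.

▶ **Theorem 1** (Blocking-flow lower bound). *Let $\ell$ be odd, let $q\ge n\ge2$, and suppose that $n\ge 2^{29}\ell^3\ln q$. There is a distribution over pairs of $n$-element matroids, all sharing a common independent set $S$ and an exchange graph $G(S)$ with $\ell$ layers, with the following property. Any randomized algorithm that uses at most*
$$\frac{\ell}{50}\,\log_2\frac{n}{\ell^3\ln q}$$
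*rounds of $q$ rank-queries finds a blocking flow with probability at most $1/q$.*

For $q=\mathrm{poly}(n)$, this is $\Omega(\ell\log n)$ when $\ell\le n^{1/3-\delta}$ for a constant $\delta>0$. At the largest permitted $\ell$ it is $\Omega((n/\log n)^{1/3})$. So the bound of [6] for the whole problem already holds for one phase, where only maximality is required.

For $\ell=1$ we get $\Omega(\log n)$ rounds for maximal common independent sets, even with $2^{n^{1-\delta}}$ queries per round. This is optimal.

▶ **Theorem 2** (Optimal first phase). *A maximal common independent set can be found with high probability in $O(\log n)$ rounds of $O(n)$ rank-queries. Hence the randomized complexity of this problem is $\Theta(\log n)$ rounds of polynomially many rank-queries.*

*If a basis of any matroid on at most $n$ elements can be found with probability $1/2$ in $T\ge1$ rounds of independence-queries, then $O(T\log n)$ rounds of independence-queries suffice with high probability.*

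Finding a basis is the special case $\mathcal M_1=\mathcal M_2$, so the second statement loses at most a logarithmic factor. For example, the basis algorithm of Khanna-Putterman-Song [14] gives $\tilde O(n^{3/7})$ rounds. Both bounds of [3, Theorem 17] can also be improved without randomness.

▶ **Theorem 3** (Deterministic first phase). *A maximal common independent set can be found deterministically in either*

- *$2^{O(\sqrt{\log n\log\log n})}$ rounds of polynomially many rank-queries, or*
- *$n^{1/2+o(1)}$ rounds of polynomially many independence-queries.*

Thus the first phase is exponentially easier for randomized rank-query algorithms than the late phases, although [3] spends equally many rounds on each. For $\ell\ge3$ we do not prove an upper bound matching Theorem 1. We do show that the *refining* stage of [3], which gets within $p$ paths of a blocking flow in $O(n/p)$ rounds of rank-queries, is optimal for $\tilde\Omega(n^{2/3})\le p\le n/2^{14}$ (Corollary 17).

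### 1.1 Technical Overview

**Making maximality hard.** An algorithm that only wants a maximal set need not explore an unknown region. It can fill a constraint that contains the region, which rules out all its elements. Yet the usual way to hide a region from rank-queries is to put it inside a constraint that random sets fill.

We hide a chain $C_0\supset\dots\supset C_L$ and let the two matroids constrain alternate members. Within one matroid, the constraint on $C_j$ is easy to fill, and it masks the deeper levels. For $j<L$, however, the other matroid keeps every common independent set at half of this capacity or less. A maximal set must therefore fill $C_L$.

Hiding sets of geometrically decreasing size follows Balkanski-Singer [2]. Dividing a chain between two matroids by parity, and using slack of the order of the sampling error, are ideas from [6].

**Delaying the information.** For $\ell$ layers, we put one of these matroids at each end and give every layer its own hidden chain. Neighboring layers must use nearly equal numbers of elements from corresponding sets. Knowledge of a level can then advance only one layer per round. It must cross the entire graph before the next level becomes visible, and there are logarithmically many levels.

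**The algorithms.** Each element keeps a sampling probability that rises when the element is unobstructed and falls otherwise, as in Ghaffari's algorithm for independent sets in graphs [11]. Conflicts are resolved in a fixed order, as in contention resolution schemes [9]. The order we need puts *rare elements first*. Progress is measured by a concave function on the distributions of possible extensions. The deterministic algorithm instead recurses on small subsets, chosen so that ruling them out decreases a rank potential.

## 2 Preliminaries

We write $+$ and $-$ for union and difference, and $\mathrm{rk}(X\mid S)=\mathrm{rk}(S+X)-\mathrm{rk}(S)$. A set $S$ *spans* $e$ if $\mathrm{rk}(\{e\}\mid S)=0$. Contraction, restriction and direct sum are denoted $\mathcal M/S$, $\mathcal M|X$ and $\oplus$. We use the standard fact that cardinality bounds on a laminar family define a matroid.

▶ **Definition 4** (Exchange graph). Let $S\in\mathcal I_1\cap\mathcal I_2$. The digraph $G(S)$ has vertices $V+\{s,t\}$. For $u\in S$ and $v\in V-S$, it contains

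- $(s,v)$ if $S+v\in\mathcal I_1$, and $(u,v)$ if $S-u+v\in\mathcal I_1$;
- $(v,t)$ if $S+v\in\mathcal I_2$, and $(v,u)$ if $S-u+v\in\mathcal I_2$.

It has *$\ell$ layers* if the distance from $s$ to $t$ is $\ell+1$. The layer $D_k$ consists of the elements at distance $k$ from $s$.

▶ **Definition 5** (Blocking flow [7]). An *augmenting set* is a tuple $(X_1,\dots,X_\ell)$ of equally large sets $X_k\subseteq D_k$ such that

- $S+X_1\in\mathcal I_1$, and $S-X_k+X_{k+1}\in\mathcal I_1$ for even $k<\ell$;
- $S+X_\ell\in\mathcal I_2$, and $S+X_k-X_{k+1}\in\mathcal I_2$ for odd $k<\ell$.

It is a *blocking flow* if no other augmenting set contains it coordinatewise.

▶ **Lemma 6** ([13]). *A basis of an $n$-element matroid can be found deterministically in one round of $O(n)$ rank-queries, or in $O(\sqrt n)$ rounds of $O(n)$ independence-queries.*

▶ **Lemma 7** (Hoeffding [12]). *Let $C'$ be a uniformly random $m$-element subset of a finite set, and let $J$ be fixed. Then $|J\cap C'|$ differs from its mean by more than $x$ with probability at most $2e^{-2x^2/m}$.*

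## 3 Warm-up: Hiding a *Maximal* Common Independent Set

We begin with the two matroids at the ends of the construction. To reuse them in Section 4, we set the parameters for general $\ell$ now. Let $\ell$ be odd, let $L\ge2$ be even, and assume
$$q\ge n\ge2,\qquad n\ge 2^{10L+9}\,\ell^3\ln q. \tag{1}$$
For $0\le j\le L$, put
$$a=\Big\lfloor \frac{n}{2\ell\cdot32^L}\Big\rfloor,\qquad a_j=4^{L-j}a,\qquad w_j=2a\cdot32^{L-j},\qquad c=\big\lceil7\sqrt{w_0\ln q}\,\big\rceil .$$
Then $\ell w_0\le n$ and $\ell L\le n$. By (1), we have $a\ge n/(4\ell\cdot32^L)\ge128\cdot32^L\ell^2\ln q$. Hence $(\ell c)^2\le64\ell^2w_0\ln q\le a^2$, that is,
$$\ell c\le a. \tag{2}$$

### 3.1 A Random Chain

A *chain* on a set $D$ of size $w_0$ is a sequence $D=C_0\supset C_1\supset\dots\supset C_L$ with $|C_j|=w_j$. Its *rings* are $R_j=C_{j-1}-C_j$ for $j\ge1$, and $R_0=\emptyset$.

▶ **Definition 8** (Typical set). A set $J\subseteq D$ is *$d$-typical* if
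$$\big|\,|J\cap C_j|-32^{d-j}|J\cap C_d|\,\big|\le c/4\qquad\text{for all }d<j\le L.$$

▶ **Lemma 9.** *Choose a chain uniformly at random and condition on $C_0,\dots,C_d$. A fixed set fails to be $d$-typical with probability at most $2Lq^{-6}$.*

**Proof.** For $j>d$, the set $C_j$ is a uniformly random $w_j$-element subset of $C_d$. By Lemma 7, the condition for $j$ fails with probability at most $2e^{-c^2/(8w_0)}\le2q^{-6}$. ◀

### 3.2 Two Laminar Matroids

For $i\in\{1,2\}$, let $\mathcal N_i$ be the matroid on $D$ in which $J$ is independent when
$$|J\cap C_j|\le a_j\quad\text{and}\quad|J\cap R_j|\le a_j\qquad\text{for all }0\le j\le L\text{ with }j\equiv i\pmod2 .$$
Its *$d$-relaxation* keeps only the constraints with $j\le d$. The relaxation is determined by $C_0,\dots,C_d$.

▶ **Lemma 10** (Masking at the ends). *Let $d\equiv i\pmod2$. If $J$ is $d$-typical and independent in the $d$-relaxation of $\mathcal N_i$, then $J$ is independent in $\mathcal N_i$.*

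**Proof.** The relaxation enforces $|J\cap C_d|\le a_d$. An omitted constraint has $j\ge d+2$, and then
$$|J\cap C_{j-1}|\le32^{d-j+1}a_d+c/4=32\cdot8^{d-j}a_j+c/4\le a_j/2+c/4\le a_j .$$
Both $C_j$ and $R_j$ are subsets of $C_{j-1}$. ◀

Here is the idea for $\ell=1$. Since $C_j=C_{j+1}+R_{j+1}$, a common independent set has at most $2a_{j+1}=a_j/2$ elements in $C_j$ for $j<L$. So only the constraint on $C_L$ can stop us from adding an element of $C_L$. A maximal set therefore has $a$ elements in $C_L$ and at most $2a$ in $C_{L-1}$, which is far from typical. On the other hand, Lemma 10 limits each round to revealing one more member of the chain. The next section makes this precise for every odd $\ell\ge1$.

## 4 Hiding a Blocking Flow

### 4.1 Linking the Layers

Consider disjoint sets $D,D'$ with chains $(C_j),(C'_j)$, and put $U_j=C_j+C'_j$. The *link* between them is the matroid on $U_0$ whose bases are the sets $B$ with
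$$|B|=w_0\qquad\text{and}\qquad\big|\,|B\cap U_j|-w_j\big|\le c\quad\text{for }1\le j\le L .$$
Both $D$ and $D'$ are bases. The *$d$-relaxation* of the link keeps the size condition and the constraints with $j\le d$. These are lattice path matroids [5]; we verify the exchange axiom directly.

▶ **Lemma 11.** *The link and its relaxations are matroids.*

**Proof.** Let $B,B'$ satisfy the constraints, and let $e\in B-B'$. Put $U_{L+1}=\emptyset$ and $\Delta_j=|B'\cap U_j|-|B\cap U_j|$, so that $\Delta_0=\Delta_{L+1}=0$. Whenever $\Delta_h>\Delta_{h+1}$, the set $U_h-U_{h+1}$ contains some $f_h\in B'-B$.

Say $e\in U_j-U_{j+1}$. If this set meets $B'-B$, exchange $e$ for such an element, which changes no count. Otherwise $\Delta_j<\Delta_{j+1}$, and one of two cases applies.

- If $\Delta_{j+1}>0$, take the least $h>j$ with $\Delta_{h+1}\le0$. Exchanging $e$ for $f_h$ raises by one the counts with indices $j+1,\dots,h$, where $\Delta$ is positive.
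- If $\Delta_j<0$, take the greatest $h<j$ with $\Delta_h\ge0$. Exchanging $e$ for $f_h$ lowers by one the counts with indices $h+1,\dots,j$, where $\Delta$ is negative.

Every count stays between its values for $B$ and $B'$, so the constraints still hold. ◀

▶ **Lemma 12** (Masking in a link). *If $B$ is a basis of the $d$-relaxation and both $B\cap D$ and $B\cap D'$ are $d$-typical, then $B$ is a basis of the link.*

**Proof.** Let $j>d$. Then $|B\cap U_j|$ is within $c/2$ of $32^{d-j}|B\cap U_d|$. The latter is within $c/32$ of $32^{d-j}w_d=w_j$. ◀

**The instance.** Fix disjoint sets $D_1,\dots,D_\ell\subseteq V$ of size $w_0$. Independently for each $k$, choose a uniformly random chain $(C_j^k)_j$ on $D_k$. Place $\mathcal N_1$ on $D_1$ and $\mathcal N_2$ on $D_\ell$, and let $\mathcal P_k$ be the link between $D_k$ and $D_{k+1}$. Define
$$\mathcal M_1=\mathcal N_1\oplus\mathcal P_2\oplus\mathcal P_4\oplus\dots\oplus\mathcal P_{\ell-1},\qquad
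\mathcal M_2=\mathcal P_1\oplus\mathcal P_3\oplus\dots\oplus\mathcal P_{\ell-2}\oplus\mathcal N_2 .$$
We call the summands *pieces*. Any remaining elements of $V$ are loops in both matroids. For $\ell=1$ there are no links.

Let $S=D_2+D_4+\dots+D_{\ell-1}$. It meets every link in a basis, so it is a common independent set. Since $c\ge1$, every single exchange between the two sides of a link is allowed. Thus $G(S)$ consists of all arcs in
$$s\to D_1\to D_2\to\dots\to D_\ell\to t,\qquad S\to D_1,\qquad D_\ell\to S .$$
Its layers are $D_1,\dots,D_\ell$, and it does not depend on the chains.

### 4.2 What a Blocking Flow Must Contain

By Definition 5, equally large sets $X_k\subseteq D_k$ form an augmenting set exactly when $X_1$ is independent in $\mathcal N_1$, $X_\ell$ is independent in $\mathcal N_2$, and
$$\big|\,|X_k\cap C_j^k|-|X_{k+1}\cap C_j^{k+1}|\,\big|\le c\qquad\text{for all }k<\ell\text{ and all }j. \tag{3}$$

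▶ **Lemma 13.** *Every blocking flow satisfies $|X_\ell\cap C_L^\ell|=a$ and $|X_\ell\cap C_{L-1}^\ell|\le2a$.*

**Proof.** As $L$ is even, the constraints of level $L$ belong to $\mathcal N_2$. They give the second claim and $|X_\ell\cap C^\ell_L|\le a$.

Write $x_j^k=|X_k\cap C_j^k|$. By (2) and (3), the numbers $x_j^1,\dots,x_j^\ell$ differ from one another by less than $a$. For $j<L$, the constraints of level $j+1$ give $x_j^k\le2a_{j+1}=a_j/2$ for $k=1$ or for $k=\ell$. Hence
$$x_j^k<a_j/2+a<a_j\qquad\text{for all }j<L\text{ and all }k. \tag{4}$$

Suppose that $x_L^\ell<a$. Then $x_L^k<2a=|C_L^k|$ for every $k$, so we can add a new element of $C_L^k$ to each $X_k$. This raises every $x_j^k$ by one, so it preserves (3) and the equality of sizes. No ring count changes. The constraints on $C_j$ still hold, by (4) for $j<L$ and by our supposition for $j=L$. We obtain a larger augmenting set, contradicting maximality. ◀

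### 4.3 What a Round Can Reveal

List the hidden sets in back-and-forth order:
$$C_1^1,C_1^2,\dots,C_1^\ell,\quad C_2^\ell,\dots,C_2^1,\quad C_3^1,\dots,C_3^\ell,\quad\dots$$
Let $\mathcal H_\tau$ consist of the first $\tau$ entries. The *depth* of a layer at time $\tau$ is the number of its sets in $\mathcal H_\tau$. At a given time, we call

- $\mathcal N_1$ *settled* if the depth of $D_1$ is odd;
- $\mathcal N_2$ *settled* if the depth of $D_\ell$ is even;
- $\mathcal P_k$ *settled* if $D_k$ and $D_{k+1}$ have equal depth.

▶ **Observation 14.** *For $1\le\tau\le\ell L$, every piece is settled at time $\tau-1$ or at time $\tau$.*

**Proof.** If $D_1$ has even depth, the next entry of the list lies in $D_1$. If $D_\ell$ has odd depth, the next entry lies in $D_\ell$. Finally, $C_j^k$ and $C_j^{k+1}$ are always adjacent in the list. ◀

▶ **Lemma 15.** *Consider a deterministic algorithm with $T\le\ell L$ rounds of $q$ rank-queries. There is a function of $\mathcal H_T$ that equals its output with probability at least $1-2q^{-3}$.*

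**Proof.** We run the algorithm against a simulated oracle. In round $\tau$, choose for each piece the earliest $\sigma\in\{\tau-1,\tau\}$ at which it is settled. Let $d$ be the depth of its layer or layers at time $\sigma$. Replace the piece by its $d$-relaxation, and answer the queries in the resulting direct sums.

These matroids are determined by $\mathcal H_\tau$. By induction, the simulated queries of round $\tau$ are functions of $\mathcal H_{\tau-1}$, and the simulated output is a function of $\mathcal H_T$.

Fix a query of round $\tau$ and a piece of the queried matroid. Let $X$ be the part of the query in that piece. By a fixed rule, choose a basis $B$ of the relaxation that maximizes $|B\cap X|$. Then $B$ is a function of $\mathcal H_\sigma$. Conditioned on $\mathcal H_\sigma$, each chain of the piece is uniform below depth $d$. By Lemma 9, the part of $B$ in each layer is $d$-typical, except with probability $2Lq^{-6}$ per layer.

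In the typical case, Lemma 10 or Lemma 12 shows that $B$ is independent in the true piece. The true rank of $X$ is then at least $|B\cap X|$, which is its simulated rank. It cannot be larger, since relaxing a piece only adds independent sets.

The pieces of one matroid contain $\ell$ layers in total. So some simulated answer is wrong with probability at most $Tq\ell\cdot2Lq^{-6}\le2n^2q^{-5}\le2q^{-3}$. If none is wrong, the real and simulated runs coincide. ◀

### 4.4 Combining the Lemmas

We prove that even approximating the last set of a blocking flow is hard. Call a set $Y\subseteq D_\ell$ *$p$-close* if $|Y\triangle X_\ell|\le p$ for some blocking flow $(X_1,\dots,X_\ell)$.

▶ **Lemma 16.** *Assume (1). A randomized algorithm with at most $\ell(L-1)$ rounds of $q$ rank-queries outputs an $(a/4)$-close set with probability at most $1/q$.*

**Proof.** It suffices to prove this for each fixing of the random bits. Let $Y$ be the function from Lemma 15 for $T=\ell(L-1)$. At time $T$, every layer has depth $L-1$. By Lemma 9, $Y$ is $(L-1)$-typical except with probability $2Lq^{-6}\le q^{-3}$.

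If $Y$ is $(a/4)$-close, Lemma 13 gives $|Y\cap C_L^\ell|\ge3a/4$ and $|Y\cap C_{L-1}^\ell|\le9a/4$. If it is also typical, the second inequality implies
$$|Y\cap C_L^\ell|\le9a/128+c/4<3a/4,$$
a contradiction. The success probability is therefore at most $3q^{-3}\le1/q$. ◀

**Proof of Theorem 1.** Let $L$ be the largest even integer satisfying (1). By assumption $L\ge2$, and by maximality
$$\log_2\frac{n}{\ell^3\ln q}<10L+29\le49(L-1).$$
Now apply Lemma 16. ◀

The refining stage of [3], with threshold $p$, takes $O(n/p)$ rounds of rank-queries. The rest of the phase adds at most $p$ elements to the last set and ends with a blocking flow [3, Remarks 33 and 35]. Refining therefore produces a $p$-close set. For large $p$, no algorithm does so asymptotically faster.

▶ **Corollary 17** (Refining is optimal). *Let $q\ge n\ge2$ and $(n^2\ln q)^{1/3}\le p\le n/2^{14}$. In the worst case over the number of layers, finding a $p$-close set with probability $2/3$ requires $\Omega(n/p)$ rounds of $q$ rank-queries.*

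**Proof.** Take $L=2$, and let $\ell$ be the largest odd integer at most $n/(2^{14}p)$. Then (1) holds, and $a\ge n/(2^{12}\ell)\ge4p$. By Lemma 16, more than $\ell=\Omega(n/p)$ rounds are needed. ◀

▶ Remark 18. The exact algorithm of [3] runs $h$ phases and then finds $O(n/h)$ paths individually. Suppose we bound its cost by adding $n/h$ to the worst-case costs of the phases. By Theorem 1, this sum is $\tilde\Omega(\min(h,n^{1/3})^2+n/h)=\tilde\Omega(n^{2/3})$ for every blocking-flow subroutine. This limits that analysis; it is not a lower bound for matroid intersection itself.

## 5 Finding a *Maximal* Common Independent Set

Both algorithms grow a common independent set $S$, starting from $\emptyset$. An element $e\notin S$ is *live* if $S+e\in\mathcal I_1\cap\mathcal I_2$. One round identifies the live elements, and $S$ is maximal when there are none.

### 5.1 An Optimal Randomized Algorithm

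**Algorithm 1** Rare elements first.

Set $p_e=1$ for every $e$. While the set $W$ of live elements is nonempty:

1. Order $W$ by nondecreasing $p_e$, breaking ties by a fixed rule.
2. Put each $e\in W$ into $R$ independently with probability $p_e$. Let $R_{<e}$ be the part of $R$ that precedes $e$.
3. Call $e\in W$ *clear* if $S+R_{<e}$ spans $e$ in neither matroid.
4. Add the clear elements of $R$ to $S$.
5. For every $e\in W$, multiply $p_e$ by $4$ if $e$ was clear, and divide it by $4$ otherwise.

Each added element is unspanned by the old $S$ and its predecessors, so $S$ stays common independent. Every $p_e$ is a power of $4$, and a clear element with $p_e=1$ is added to $S$. Hence $p_e\le1$ for all live elements. An iteration uses two rounds of $O(n)$ rank-queries.

**Measuring progress.** Let $\mathcal J=\{J\subseteq W:S+J\in\mathcal I_1\cap\mathcal I_2\}$, and define
$$\Gamma=\sum_{e\in W}\sqrt{p_e},\qquad
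\Psi=\max_{J\in\mathcal J}\sum_{e\in J}\frac1{\sqrt{p_e}},\qquad
\Phi=\max_\mu\sum_{e\in W}\sqrt{\Pr_{J\sim\mu}[e\in J]},$$
where $\mu$ ranges over distributions on $\mathcal J$. If $W\neq\emptyset$, then $\Phi\ge1$. Given the current state, let $z_e$ be the probability that the next iteration adds $e$, and put $Z=\sum_e\sqrt{z_e}$. Primes denote values after that iteration. After termination, all these quantities are zero.

▶ **Lemma 19.** *Conditioned on the current state,*

- *(a) $\Phi^2\le\Psi\Gamma$;*
- *(b) $\mathbb E\,\Gamma'\le\Gamma/2+2Z$;*
- *(c) $\mathbb E\,\Psi'\le\Psi/2+4\Gamma$;*
- *(d) $Z^2+(\mathbb E\,\Phi')^2\le\Phi^2$.*

**Proof.** (a) The marginals $x_e$ of any distribution on $\mathcal J$ satisfy $\sum_e x_e/\sqrt{p_e}\le\Psi$. Cauchy-Schwarz gives $(\sum_e\sqrt{x_e})^2\le\Psi\Gamma$.

(b) Let $f_e$ be the probability that $e$ is clear. This event does not depend on whether $e\in R$, so $z_e=p_ef_e$. The expected contribution of $e$ to $\Gamma'$ is at most $\sqrt{p_e}/2+2f_e\sqrt{p_e}\le\sqrt{p_e}/2+2\sqrt{z_e}$.

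(c) Fix $R$ and any $J\in\mathcal J'\subseteq\mathcal J$. Call $1/\sqrt{p_e}$ the *cost* of $e$. The costs of clear elements are halved, so their new total in $J$ is at most $\Psi/2$.

For $i\in\{1,2\}$, list in order the elements $e_1,e_2,\dots$ of $J$ for which $S+R_{<e}$ spans $e$ in $\mathcal M_i$. In $\mathcal M_i/S$, the elements $e_1,\dots,e_j$ are independent and spanned by $R_{<e_j}$. Hence $|R_{<e_j}|\ge j$. The $j$-th element of $R$ therefore precedes $e_j$, and its old cost is at least that of $e_j$. So the old cost of the list is at most that of $R$.

The two lists cover the rest of $J$, and their costs are doubled. Thus $\Psi'\le\Psi/2+4\sum_{e\in R}1/\sqrt{p_e}$. The last sum has expectation $\Gamma$.

(d) Run one iteration, and then draw $J'$ from a distribution attaining $\Phi'$. Let $y_e$ be the overall probability that $e\in J'$. By concavity, $\sum_e\sqrt{y_e}\ge\mathbb E\,\Phi'$. The disjoint union $(S'-S)+J'$ lies in $\mathcal J$ and has marginals $z_e+y_e$. The triangle inequality in $\mathbb R^2$ gives
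$$\Phi\ge\sum_e\sqrt{z_e+y_e}\ge\sqrt{Z^2+\Big(\sum_e\sqrt{y_e}\Big)^2}.$$
◀

**Proof of Theorem 2.** Let $\varphi_j$, $\zeta_j$ and $u_j$ be the unconditional expectations of $\Phi$, $Z$ and $\Psi+16\Gamma$ after $j$ iterations. Then
$$\varphi_j\le u_j/8,\qquad u_{j+1}\le\tfrac34u_j+32\zeta_j,\qquad\zeta_j^2+\varphi_{j+1}^2\le\varphi_j^2 .$$
The first inequality follows from (a) and AM-GM, and the second from (b) and (c). The third follows from (d) and convexity of the Euclidean norm.

By convexity of the square, $u_{j+1}^2\le\frac34u_j^2+4096\,\zeta_j^2$. Put $P_j=u_j^2+4096\,\varphi_j^2$, so that $P_j\le65u_j^2$. We get
$$P_{j+1}\le P_j-u_j^2/4\le(1-1/260)P_j .$$
Since $u_0\le17n$, the probability of a live element after $j$ iterations is at most
$$\varphi_j\le\sqrt{P_j}/64\le3n\,e^{-j/520}.$$
So $O(\log n)$ iterations suffice with high probability. Theorem 1 with $\ell=1$ gives the matching lower bound.

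With independence-queries, compute a basis of every set $S+R_{<e}$ in both matroids, all in parallel. Run $n$ copies of each computation and check their outputs in one round, which makes the failure probability exponentially small. One more round identifies the clear elements. An iteration thus takes $O(T)$ rounds. ◀

### 5.2 A Deterministic Algorithm

Let $H=\lceil\log_2n\rceil$ and $\lambda=H+1$. Fix an integer $\kappa\ge2$, and put $K=\kappa\lambda$.

To *peel* a matroid, remove a basis, then a basis of what remains, and so on $K$ times. This is the matroid version of the forest decomposition in [15]. The removed elements are *light*, and the others are *heavy*. For a matroid $\mathcal Q$ on $W$ with rank function $r$, define
$$\theta(\mathcal Q)=\min_{A\subseteq W}\big(\kappa\,r(A)+|W-A|\big).$$
This is the classical formula for the rank of the $\kappa$-fold union. We use it only in the analysis.

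▶ **Lemma 20.** *If $|W|\le n$, every minimizer $A$ contains all heavy elements.*

**Proof.** Let $F$ be the part of $W-A$ that remains before some basis $B$ is removed. As $A$ is a minimizer, $\kappa\,r(F\mid A)\ge|F|$. As $B$ spans $F$, we have $r(F\mid A)\le|B-A|=|B\cap F|$. Each basis thus removes at least a $1/\kappa$ fraction of $F$. Finally, $n(1-1/\kappa)^K\le ne^{-\lambda}<1$. ◀

Number the elements of $V$. For $0\le h\le H$, cut $V$ into consecutive *$h$-blocks* of length $2^h$, the last possibly shorter. For a set $W$ of live elements, put
$$\mathcal Q_i^h=\bigoplus_{h\text{-blocks }E}(\mathcal M_i/S)\,|\,(W\cap E).$$
The matroid $\mathcal Q_i^0$ is free, so all its elements are light. At the other extreme, $\mathcal Q_i^H=(\mathcal M_i/S)|W$.

The following procedure adds elements of $X$ to the global set $S$ until $X$ has no live element. We call it with $X=V$.

**Algorithm 2** `Exhaust`$(X)$.

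While the set $W$ of live elements of $X$ is nonempty:

1. Peel all the matroids $\mathcal Q_i^h$ in parallel. Let $h_i(e)$ be the largest $h$ for which $e$ is light in $\mathcal Q_i^h$.
2. Let $(h_1,h_2)$ be the most frequent value of $(h_1(e),h_2(e))$, and let $W^*$ be the set of elements with this value.
3. Find $Y\subseteq W^*$ of size $y=\lceil|W|/(4K\lambda^2)\rceil$ that is independent in $\mathcal Q_1^{h_1}$ and in $\mathcal Q_2^{h_2}$.
4. If $y=1$ or $h_1=h_2=H$, add $Y$ to $S$. Otherwise call `Exhaust`$(Y)$.

Both direct cases of step 4 keep $S$ common independent.

▶ **Lemma 21.** *Step 3 can be carried out in $O(K)$ rounds of rank-queries.*

**Proof.** We use the first stage of [3, Algorithm 1] on $\mathcal Q_1^{h_1}$ and $\mathcal Q_2^{h_2}$. Start from $Y=\emptyset$, and repeat the following while $|Y|<y$. Let $F$ consist of the elements of $W^*$ that $Y$ spans in neither matroid. Choose a maximal $B\subseteq F$ with $Y+B$ independent in the first matroid. Add to $Y$ a maximal subset of $B$ that keeps it independent in the second.

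In each matroid, $W^*$ is covered by $K$ independent sets. So a set of size $m$ spans at most $Km$ elements of $W^*$. Since $|W^*|\ge|W|/\lambda^2$, each repetition starts with $|Y|<|W^*|/(4K)$, and hence with $|F|>|W^*|/2$. As $Y+B$ spans $F$ in the first matroid, it follows that $|B|>|W^*|/(4K)$.

Afterwards $Y$ spans $B$ in the second matroid, so $B$ leaves $F$ for good. There are therefore $O(K)$ repetitions, each taking $O(1)$ rounds by Lemma 6. At the end, trim $Y$ to size $y$. ◀

▶ **Lemma 22.** *One call of `Exhaust` has $O(K\lambda^3)$ direct iterations and $O(\lambda^5)$ recursive iterations.*

**Proof.** A direct iteration removes at least a $1/(4K\lambda^2)$ fraction of $W$. This gives the first bound.

Consider a recursive iteration, and let $S'$ be its result. Then $S'$ spans every element of $Y$ in at least one of $\mathcal M_1,\mathcal M_2$. We claim that for some $i$ with $h_i<H$, it spans in $\mathcal M_i$ a set $Y'\subseteq Y$ of size at least $y/2$.

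If $h_1,h_2<H$, this is the pigeonhole principle. Otherwise, say $h_1=H$ and $h_2<H$. Then $S'\subseteq S+Y\in\mathcal I_1$, so $S'$ spans no element of $Y-S'$ in $\mathcal M_1$. It must span all of $Y$ in $\mathcal M_2$. This proves the claim.

Let $h=h_i+1$. Take $\mathcal Q_i^h$ as it was before the iteration, let $r$ be its rank function, and let $A$ attain $\theta(\mathcal Q_i^h)$. The elements of $Y'$ are heavy in this matroid, so $Y'\subseteq A$ by Lemma 20. Also, $Y'$ is independent in $\mathcal Q_i^{h-1}$, and each $h$-block consists of at most two $(h-1)$-blocks. Hence $r(Y')\ge|Y'|/2\ge y/4$.

Since $S'$ spans $S+Y'$ in $\mathcal M_i$, submodularity gives, for every $h$-block $E$,
$$\mathrm{rk}_i(A\cap E\mid S')\le\mathrm{rk}_i(A\cap E\mid S)-\mathrm{rk}_i(Y'\cap E\mid S).$$
Use the live part of $A$ as a candidate for the new minimum. It shows that $\theta(\mathcal Q_i^h)$ drops by at least $\kappa y/4\ge|W|/(16\lambda^3)$. The same calculation with $Y'=\emptyset$ shows that no iteration increases any of the $2\lambda$ values of $\theta$.

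Their sum is a nonnegative integer and is at most $2\lambda|W|$. Each recursive iteration strictly decreases it, by at least a $1/(32\lambda^4)$ fraction. This can happen only $O(\lambda^5)$ times. ◀

**Proof of Theorem 3.** By Lemmas 21 and 22, a call uses $O(K^2\lambda^5)$ rounds outside its $O(\lambda^5)$ recursive calls. A recursive call has $y\ge2$, and therefore $y\le|W|/K$. The recursion depth is thus at most $\log n/\log K$, and the total number of rounds is
$$K^2\cdot\lambda^{O(1+\log n/\log K)}.$$
Choosing $\log\kappa=\Theta(\sqrt{\log n\log\log n})$ gives the rank-query bound.

Each round only computes bases of minors of $\mathcal M_1$ and $\mathcal M_2$, or tests whether one element extends an independent set. By Lemma 6, it can be simulated in $O(\sqrt n)$ rounds of independence-queries. This gives $n^{1/2+o(1)}$ rounds. ◀
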